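# The Price of Perfect Privacy under Repeated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous secret $X$ is observed through $n$ independent uses of an analytic channel with finite output. A filter that sees only the observations $Y^n$ releases as much information as it can while leaking at most $\epsilon$ about $X$. We study how far the resulting rate-privacy function falls below $H(Y^n|X)$. For a scalar secret and $\epsilon=e^{-n^\beta}$, $0<\beta<1$, the shortfall is asymptotically $\frac{\beta}{2}\log n$ for an exponential family and $\frac12\min\{\beta,\frac12\}\log n$ for every other regular channel. At $\epsilon=0$ it is governed by the Zariski closure of the model instead. It equals $\frac14\log n$ for every curved rational channel, and it can jump for a transcendental one. For vector secrets we prove upper and lower bounds that coincide under an explicit curvature condition. We also find when, and by how much, the perfectly private utility exceeds the non-private information of Asoodeh, Alajaji and Linder.

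## I. Introduction

A clinic holds $n$ test results of one patient. Their common distribution depends on a continuous trait $X$, which the clinic does not observe and the patient wants to hide. The clinic would like to publish as much of the record as possible. The order of the results can be published freely, whereas their histogram gives away an accurate estimate of $X$. How much of the histogram can be released, and how does the answer change as the permitted leakage goes to zero?

Asoodeh, Alajaji and Linder [1] introduced the rate-privacy function $g_\epsilon(X;Y)$ for questions of this type. They considered repeated observations of one secret and distinguished vanishing leakage from zero leakage. They also asked when $g_0(X;Y)$ equals the non-private information $D_X(Y)$, which is the entropy left in $Y$ given its minimal sufficient statistic.

Later work has mostly treated finite secrets. Positivity of $g_0$ is characterized in [2], [3], and the equality $g_0=H(Y|X)$ is studied in [4]. Rassouli and Gündüz [5] expressed $g_0$ as a linear program and showed that $g_0\ge D_X(Y)$. Their results imply that a finite secret costs at most $\log|\mathcal X|$, however large $n$ is. A filter that also sees $X$ can use the strong functional representation lemma [6], and then a continuous secret costs only $O(\log\log n)$.

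In statistics, a perfectly private release is a randomized ancillary statistic. Finding such statistics is Fisher's problem of the Nile [7], [8]. Basu's theorem [9] settles the case of a complete sufficient statistic. For incomplete families, Wijsman [10], Linnik [11], and Kagan and Palamodov [12] obtained statistics of constant mean from polynomial relations among the parameters. McCormack [13] develops the polynomial viewpoint for multinomial tests. To our knowledge, the largest amount of information that an ancillary statistic can carry has not been determined for curved families.

We determine it to leading order for a large class of models, together with its dependence on the leakage. For a scalar secret, the general bounds of [5] place the shortfall from $H(Y^n|X)$ between zero and, at best, $\frac12\log n$. We show that for a curved rational channel the truth is $\frac14\log n$. Moreover, leakage $e^{-\sqrt n}$ is already as expensive as no leakage at all.

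Section II gives the model and the main theorems. Section III proves the converse, and Section IV constructs the filters. Section V returns to the question about $D_X(Y)$.

## II. Problem Formulation and the Price of Privacy

### A. Repeated observations

Let $X$ have a continuous positive density on a bounded connected open set $\mathcal X\subset\mathbb R^d$. Given $X$, let $Y_1,\dots,Y_n$ be i.i.d. with law $P_{Y|X}$ on $\mathcal Y=\{0,\dots,k\}$. We assume throughout that the channel is *regular*. This means that, on a neighborhood of the closure of $\mathcal X$, its probabilities are positive and real-analytic, and $x\mapsto P_{Y|X}(\cdot|x)$ is one-to-one with nonsingular Fisher information.

As in [1], put
$$g_\epsilon(X;Y^n):=\sup\{I(Y^n;Z):\ X\to Y^n\to Z,\ I(X;Z)\le\epsilon\},$$
where $Z$ takes finitely many values. The *price of privacy* is
$$L_n(\epsilon):=H(Y^n|X)-g_\epsilon(X;Y^n).$$

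Logarithms are natural. We describe a positive distribution $(\mu_0,\dots,\mu_k)$ in three ways:

- by $\mu=(\mu_1,\dots,\mu_k)$, which lies in the open simplex $\Delta$;
- by its odds $w=w(\mu)=\mu/\mu_0$;
- by its natural parameter $\eta=\log w$.

Products, exponentials and logarithms of vectors are taken coordinatewise. The channel gives maps $\mu(x)$, $w(x)$ and $\eta(x)$.

Let $T\in\mathbb Z^k$ count the symbols $1,\dots,k$ in $Y^n$. Its law is
$$P_w(t)=\binom nt w^t\Big(1+\sum_j w_j\Big)^{-n},$$
where $\binom nt$ is the multinomial coefficient with $t_0=n-\sum_jt_j$. Put $S=T-n\mu$. We identify the torus $\mathbb T^k$ with $[-\pi,\pi)^k$.

Uniformly for $\mu$ in a compact subset of $\Delta$, and for $a\ge0$ and $\omega\in\mathbb T^k$,
$$\mathbb E e^{a|S|}\le Ce^{Cna^2},\qquad \Pr(|S|\ge na)\le Ce^{-cna^2},\tag{1}$$
$$|\mathbb E e^{i\omega\cdot T}|\le e^{-cn|\omega|^2}.\tag{2}$$
Here (1) is Hoeffding's bound. Inequality (2) follows from $|\mu_0+\sum_j\mu_je^{i\omega_j}|^2\le1-2\mu_0\sum_j\mu_j(1-\cos\omega_j)$. By (2), $\max_tP_w(t)=O(n^{-k/2})$. Together with $\mathbb E|S|^2=O(n)$, this gives
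$$H(T|X)=\tfrac k2\log n+O(1).\tag{3}$$

**Lemma 1.** *$L_n(\epsilon)$ differs by at most $\epsilon$ from the infimum of $H(T|X,Z)$ over filters $X\to T\to Z$ with $I(X;Z)\le\epsilon$.*

*Proof.* Every filter of $Y^n$ satisfies
$$H(Y^n|X)-I(Y^n;Z)=H(Y^n|X,Z)-I(X;Z).$$
It also satisfies $H(Y^n|X,Z)\ge H(T|X,Z)$, and $X\to T\to Z$ holds by sufficiency.

Conversely, given a filter of $T$, append a permutation $\Pi$ chosen uniformly among those that sort $Y^n$. Then $\Pi$ is independent of $(X,T,Z)$, and $(T,\Pi)$ determines $Y^n$. So the leakage is unchanged and $H(Y^n|X,Z,\Pi)\le H(T|X,Z)$. ∎

A price of $\lambda\log n$ therefore means that $g_\epsilon(X;T)=(\frac k2-\lambda+o(1))\log n$. Finding $\lambda$ is the first-order problem for releasing a histogram.

### B. Two manifolds and their curvature

The *model* is the $d$-dimensional manifold $\mathcal M=\eta(\mathcal X)$.

Let $\mathcal V\subset\mathbb C^k$ be the Zariski closure of $w(\mathcal X)$, and let $\bar d=\dim\mathcal V$. Since $w$ is real-analytic and $\mathcal X$ is connected, $\mathcal V$ is irreducible, and each proper subvariety contains $w(x)$ only for a null set of $x$. The ideal of $\mathcal V$ has real generators. The *closure of the model* is the $\bar d$-dimensional real-analytic manifold
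$$\overline{\mathcal M}=\{\eta\in\mathbb R^k:\ e^\eta\text{ is a smooth point of }\mathcal V\}.$$
It contains $\eta(x)$ for almost every $x$. If the channel is *rational*, meaning that its probabilities are rational functions of $x$, then $\bar d=d$ and the two manifolds agree near almost every $\eta(x)$.

Near a point $\eta_*$ with tangent space $E$, either manifold is a graph
$$\{\eta_*+\omega+F(\omega):\ \omega\in E\text{ small}\},\qquad F:E\to E^\perp,\quad F(0)=0,\quad F'(0)=0.\tag{4}$$
The bilinear map $B=F''(0)$ is the second fundamental form. For a curve it vanishes exactly when Efron's statistical curvature [14] does. Let $E_0=\{v\in E:B(v,\cdot)=0\}$.

The number $\dim E-\dim E_0$ is the rank of the Gauss map, which sends a point to its tangent space. On $\mathcal M$ this map is analytic, and on $\overline{\mathcal M}$ it is rational in $w$. In both cases the rank therefore equals its maximum in a neighborhood of almost every $\eta(x)$.

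**Definition 1.** The *curvature rank* $\kappa$ of $\mathcal M$ is this maximal rank. Let $\rho$ be the largest number in $[0,\kappa/2]$ such that, at $\eta(x)$ for almost every $x$,
$$u\in E\setminus E_0,\quad B(u,u)=0\quad\Longrightarrow\quad\operatorname{rank}B(u,\cdot)\ge\rho.\tag{5}$$
We call $\mathcal M$ *nondegenerate* if $\rho=\kappa/2$. The numbers $\bar\kappa,\bar\rho$ and the nondegeneracy of $\overline{\mathcal M}$ are defined in the same way.

### C. Main results

**Theorem 1 (Perfect privacy).** *For every regular channel,*
$$\frac{\bar d}2-\frac{\bar\kappa}4\le\liminf_{n\to\infty}\frac{L_n(0)}{\log n}\le\limsup_{n\to\infty}\frac{L_n(0)}{\log n}\le\frac{\bar d}2-\frac{\bar\rho}2 .$$
*In particular, if $\overline{\mathcal M}$ is nondegenerate, then*
$$g_0(X;Y^n)=H(Y^n|X)-\Big(\frac{\bar d}2-\frac{\bar\kappa}4\Big)\log n+o(\log n).$$

**Theorem 2 (Small leakage).** *For every regular channel and every $0<\beta<1$,*
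$$\frac{d\beta}2-\frac\kappa2\Big(\beta-\frac12\Big)^{+}\le\liminf_{n\to\infty}\frac{L_n(e^{-n^\beta})}{\log n}\le\limsup_{n\to\infty}\frac{L_n(e^{-n^\beta})}{\log n}\le\frac{d\beta}2-\rho\Big(\beta-\frac12\Big)^{+}.$$
*The bounds coincide if $\beta\le\frac12$ or if $\mathcal M$ is nondegenerate.*

Since $L_n$ is nonincreasing in $\epsilon$, letting $\beta\to0$ shows that polynomially small leakage costs only $o(\log n)$. Letting $\beta\to1$ shows that, for a nondegenerate rational channel, every $\epsilon\le e^{-n}$ has the same leading price as $\epsilon=0$.

The next lemma gives broad conditions for nondegeneracy.

**Lemma 2.**

1. *Either manifold is nondegenerate if its curvature rank is at most $2$. This holds if its dimension is at most $2$, and it holds for both manifolds if $|\mathcal Y|\le4$.*
2. *Let $k\ge3d/2$, and fix a degree bound of at least $2$. Lebesgue-almost every regular polynomial channel within this bound is nondegenerate with $\kappa=d$. For these channels $L_n(0)\sim\frac d4\log n$.*

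*Proof.* The rank in (5) is always at least $1$. The curvature rank is at most the dimension, and it is zero when the dimension is $k$. This proves part 1.

For part 2, put $c=k-d\ge d/2$. Call a symmetric bilinear map $B:\mathbb R^d\times\mathbb R^d\to\mathbb R^c$ *bad* if some unit vector $u$ has $B(u,u)=0$ and $\operatorname{rank}B(u,\cdot)<c$. For fixed $u$, these conditions have codimension $c+(d-c)^+\ge d$. Since $u$ ranges over a sphere of dimension $d-1$, the bad maps form a semialgebraic null set.

At a fixed $x$, the derivatives of $\mu$ of orders $0,1,2$ are a surjective linear function of the coefficients. Given those of orders $0$ and $1$, the map $B$ is a surjective affine function of those of order $2$. By Fubini's theorem, for almost every channel, $B$ is bad only on a null set of $x$. This gives $\kappa=d$ and $\rho=d/2$. ∎

**Corollary 1.** *Let $d=1$, and suppose that $\eta(\mathcal X)$ does not lie on a line. Then, for $0<\beta<1$,*
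$$L_n(e^{-n^\beta})\sim\tfrac12\min\{\beta,\tfrac12\}\log n.$$
*If the channel is also rational, then $L_n(0)\sim\frac14\log n$.*

**Example 1.** Let $\mathcal X=(1,2)$ and $|\mathcal Y|=3$. The coefficients of $\log n$ are as follows. The last column is derived in Section V.

| $P_{Y\mid X}(\cdot\mid x)\propto$ | $L_n(e^{-n^\beta})$, $\beta<1$ | $L_n(0)$ | $H(Y^n\mid X)-D_X(Y^n)$ |
|---|---|---|---|
| $(1,\,2x,\,x^2)$ | $\beta/2$ | $1/2$ | $1/2$ |
| $(1,\,x,\,1+x)$ | $\min\{\beta/2,\,1/4\}$ | $1/4$ | $1$ |
| $(1,\,x,\,x^{\sqrt2})$ | $\beta/2$ | $1$ | $1$ |
| $(1,\,x,\,e^x)$ | $\min\{\beta/2,\,1/4\}$ | $1$ | $1$ |

The second row is a coin with secret bias, seen through an erasure channel. Releasing the number of erasures, in the spirit of [1, Example 1], has price $\frac12\log n$, which is twice the optimum. In the last row, zero leakage costs four times as much as leakage $e^{-n^{0.99}}$.

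## III. A Lower Bound on the Price

We prove the two theorems together.

- In the *exact case*, $\epsilon=0$ and the manifold is $\overline{\mathcal M}$. We set $\beta=1$ and $m=\bar d$, and we drop the bars from $\bar\kappa,\bar\rho$.
- In the *leaky case*, $\epsilon=e^{-n^\beta}$, the manifold is $\mathcal M$, and $m=d$.

In both cases the claimed bounds are
$$\lambda_-=\frac{m\beta}2-\frac\kappa2\Big(\beta-\frac12\Big)^+,\qquad \lambda_+=\frac{m\beta}2-\rho\Big(\beta-\frac12\Big)^+.$$

Call $x$ *generic* if $\eta(x)$ lies on the manifold, the Gauss map has rank $\kappa$ near it, and (5) holds there. Almost every $x$ is generic. At such a point we use (4), with $F$ extended holomorphically. We split $E=E_0\oplus E_1$ orthogonally, so that $\dim E_1=\kappa$.

The following lemma is a classical fact about relative nullity [15]. We include its short proof.

**Lemma 3.** *At a generic point, $F$ and $F'$ vanish on a neighborhood of $0$ in $E_0$. Hence $|F(v+u)|\le C|u|^2$ for small $v$ and $u$ in the complexifications of $E_0$ and $E_1$.*

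*Proof.* The map $F'$ has constant rank $\kappa$ near $0$. The function $b(\omega)=F(\omega)-F'(\omega)\omega$ satisfies $db=-(dF')\omega$. By the constant rank theorem, $b=\tilde b\circ F'$ locally, with $\tilde b$ smooth on the image of $F'$.

Suppose $F'(\omega)=0$. Then $d\tilde b_0(\dot A)=-\dot A\omega$ for every $\dot A$ tangent to that image at $0$. The choice $\omega=0$ shows that the left side is zero. These tangent vectors are the maps $B(u,\cdot)$ with $u\in E$, so $\omega\in E_0$.

The fiber $\{F'=0\}$ is thus a manifold of dimension $m-\kappa$ inside $E_0$, and so it is open in $E_0$. The remaining claims follow by integration, analyticity and Taylor's theorem. ∎

Fix a generic $x$. Constants in this section may depend on $x$, and expectations are conditional on $X=x$. Let $\phi_z(t)=P_{Z|T}(z|t)$ be any filter with $I(X;Z)\le\epsilon$, and let $\pi_z$ be the unconditional probability of $z$. Put
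$$\Phi_z(\omega)=\mathbb E\big[(\phi_z(T)-\pi_z)\,e^{(\omega+F(\omega))\cdot S}\big],$$
$$h_0=\frac{n^{(\beta-1)/2}}{\log n},\qquad h_1=\min\Big\{h_0,\frac{n^{-1/4}}{\log n}\Big\}.$$
Polydiscs in the complexification of $E$ refer to orthonormal coordinates adapted to $E_0\oplus E_1$.

The first step shows that privacy extends to complex parameters.

**Lemma 4.** *$\sum_z|\Phi_z(\omega)|\to0$, uniformly over such filters and over the complex polydisc of radius $h_0$.*

*Proof.* For real $\omega$, exponential tilting gives
$$\Phi_z(\omega)=\big(\Pr\nolimits_{\eta(x)+\omega+F(\omega)}(Z=z)-\pi_z\big)\,\mathbb Ee^{(\omega+F(\omega))\cdot S}.\tag{6}$$
In the exact case, the polynomial $\sum_t(\phi_z(t)-\pi_z)\binom ntw^t$ vanishes on $w(\mathcal X)$, and hence on $\mathcal V$. So $\Phi_z\equiv0$.

In the leaky case, put $\Psi_z(\omega)=\Phi_z(h_0\omega)$. Since $nh_0^2=o(n^\beta)$, inequality (1) gives $\sum_z|\Psi_z|\le e^{o(n^\beta)}$ on every fixed polydisc. The density of $X$ is bounded below near $x$. So (6) and Pinsker's inequality give
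$$\int_{[-1,1]^d}\sum_z|\Psi_z|\le Ch_0^{-d}e^{o(n^\beta)}\sqrt\epsilon\le e^{-n^\beta/3}.$$

Expansion in Legendre polynomials gives a constant $C_1\ge2$ with the following property. Every polynomial $Q$ of degree at most $j$, where $j\ge1$, satisfies $|Q|\le C_1^j\int_{[-1,1]^d}|Q|$ on the unit polydisc.

Let $Q_z$ be the Taylor polynomial of $\Psi_z$ of degree $j$. Apply Cauchy's formula to $\zeta\mapsto\Psi_z(\zeta\omega)$ on $|\zeta|=2C_1$. On the unit polydisc this gives
$$\sum_z|\Psi_z-Q_z|\le(2C_1)^{-j}e^{o(n^\beta)}.$$
Consequently, on the same polydisc,
$$\sum_z|\Psi_z|\le C_1^je^{-n^\beta/3}+2^{-j}e^{o(n^\beta)}.$$
Take $j=\lfloor n^\beta/(6\log C_1)\rfloor$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* We show that a blurred projection of $T$ is almost independent of $Z$.

Let $\Theta$ act as $h_0$ on $E_0$, as $h_1$ on $E_1$, and as $0$ on $E^\perp$. Let $V\in E$ be independent noise whose density $f_V$ is positive at $0$, and whose characteristic function $\psi$ is smooth and supported in $[-\frac12,\frac12]^m$. The normalized autocorrelation of a smooth bump is such a $\psi$. Put $U=\Theta S+V$ and
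$$f_z(y)=\mathbb E\big[(\phi_z(T)-\pi_z)f_V(y-\Theta S)\big].$$
We claim that
$$\sum_z\|f_z\|_1\to0.\tag{7}$$

The Fourier transform of $f_z$ is
$$\psi(\omega)\Phi_z(i\Theta\omega)+\mathbb E\Big[(\phi_z(T)-\pi_z)\,e^{i\omega\cdot\Theta S}\,\psi(\omega)\big(1-e^{F(i\Theta\omega)\cdot S}\big)\Big].$$
For a smooth function supported in a fixed cube, the $L^1$ norm of its inverse transform is at most a constant times its $C^{m+1}$ norm. By Cauchy's integral formula and Lemma 4, the first terms contribute $o(1)$ in total.

In the second term, the factor $e^{i\omega\cdot\Theta S}$ only translates the inverse transform. By Lemma 3 and Cauchy's estimates, $F(i\Theta\omega)$ has $C^{m+1}$ norm $O(h_1^2)$ on the cube. Since $\sum_z|\phi_z-\pi_z|\le2$, the second terms contribute at most
$$C\,\mathbb E\big[h_1^2|S|e^{Ch_1^2|S|}\big]=O(h_1^2\sqrt n)=o(1).$$
This proves (7). The requirement $h_1^2\sqrt n\to0$ is the source of the coefficient $\frac14$.

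By (2) and Fourier inversion, the density of $U$ is at most $C/M_n$, where
$$M_n=n^{m/2}h_0^{m-\kappa}h_1^\kappa=n^{\lambda_-}/\log^mn.$$
Let $A_z$ be the set of $t$ with $\Pr(T=t\mid Z=z,X=x)\ge(\log n)/M_n$. Then $|A_z|\le M_n/\log n$. Let $A'_z\subset E$ be the union of the unit balls centered at $\Theta(t-n\mu(x))$ for $t\in A_z$. By (7),
$$\Pr(|V|\le1)\Pr(T\in A_Z)\le\Pr(U\in A'_Z)\le\sum_z\pi_z\Pr(U\in A'_z)+o(1)=o(1).$$
Therefore
$$H(T|Z,X=x)\ge(1-o(1))\log\frac{M_n}{\log n}=(\lambda_--o(1))\log n.$$
This holds for almost every $x$ along any sequence of admissible filters. Fatou's lemma and Lemma 1 finish the proof. ∎

## IV. Construction of the Privacy Filters

The filter releases a quantized value of $\alpha\cdot T\bmod2\pi$ for a suitable $\alpha$. Its transition probabilities are sums of plane waves in $t$. We choose $\alpha$ so that each wave is very close to a function whose mean is zero, or tiny, throughout the model. We then replace the waves by these functions.

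Fix $\delta\in(0,\frac12)$, with $\beta+2\delta<1$ in the leaky case. Put
$$r=n^{-1/2+\delta},\qquad R=\begin{cases}1/\log n&\text{in the exact case,}\\ n^{(\beta-1)/2+\delta}&\text{in the leaky case.}\end{cases}$$

We need equations $p=(p_l)$ for the manifold. In the exact case, take finitely many generators of the ideal of $\mathcal V$. In the leaky case, let $p(w)$ be $w$ minus its nearest point on a slight extension of the manifold $w(\mathcal X)$.

Let $\mathcal N\subset\Delta$ be the closed $2c_0$-neighborhood of $\mu(\mathcal X)$. We take $c_0$ so small that $p$ is holomorphic on a complex neighborhood of $w(\mathcal N)$. In both cases the Jacobian of $p$ has rank $k-m$ at $w(x)$ for generic $x$.

### A. Dividing a wave by the equations of the model

Let $f(w)=\sum_\gamma f_\gamma w^\gamma$ be a polynomial, and let $g$ be a function supported on histograms with $t_0\ge\deg f$. Define
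$$(\mathsf M_fg)(t)=\sum_\gamma f_\gamma\,\frac{\binom n{t-\gamma}}{\binom nt}\,g(t-\gamma).$$
Comparing coefficients gives
$$\mathbb E_w\big[(\mathsf M_fg)(T)e^{i\omega\cdot T}\big]=f(we^{i\omega})\,\mathbb E_w\big[g(T)e^{i\omega\cdot T}\big].\tag{8}$$
In particular, $\mathsf M_fg$ has mean zero wherever $f$ vanishes. This is the multinomial form of Wijsman's method [10]. We invert the operator approximately by the parametrix iteration of semiclassical analysis [16].

Write $[b]_\xi(t)=e^{-i\xi\cdot t}b(t/n)$. For a smooth function $b$ on $\mathbb R^k$, write $b\in\mathcal C(\theta)$ if
$$|\partial^\gamma b|\le C_\gamma\,\theta\,r^{-|\gamma|}\quad\text{for all }\gamma,$$
with constants independent of $n$ and $\xi$. The estimates in Lemmas 5 and 6 are uniform in $\xi$.

**Lemma 5.** *Let $f=(f_l)$ be a fixed number of polynomials with bounded degrees and coefficients. Let $a\in\mathcal C(1)$ be supported in $\mathcal N$, and suppose that $|f(w(\mu)e^{i\xi})|\ge r$ on its support. For every $A$ there are $b_l\in\mathcal C(1/r)$, supported within $O(1/n)$ of the support of $a$, such that*
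$$\Big\|\sum_l\mathsf M_{f_l}[b_l]_\xi-[a]_\xi\Big\|_\infty=O(n^{-A}).$$

*Proof.* At $t=n\mu$,
$$\frac{\binom n{t-\gamma}}{\binom nt}=\frac{\prod_jt_j(t_j-1)\cdots(t_j-\gamma_j+1)}{(t_0+1)\cdots(t_0+|\gamma|)}=w(\mu)^\gamma+O(1/n).$$
The error estimate holds for all $\mu$-derivatives on compact subsets of $\Delta$. Also, $b\in\mathcal C(\theta)$ implies $b(\cdot-\gamma/n)-b\in\mathcal C(\theta/(nr))$. With $\sigma_l(\mu)=f_l(w(\mu)e^{i\xi})$, it follows that
$$\mathsf M_{f_l}[b]_\xi=[\sigma_lb+\mathsf E_lb]_\xi.$$
Here $\mathsf E_l$ maps $\mathcal C(\theta)$ to $\mathcal C(\theta/(nr))$ and enlarges supports by $O(1/n)$.

Within $O(1/n)$ of the support of $a$ we have $|\sigma|\ge r/2$. There the functions $\tau_l=\overline{\sigma_l}/|\sigma|^2$ satisfy
$$|\partial^\gamma\tau_l|\le C_\gamma r^{-1-|\gamma|},\qquad\sum_l\sigma_l\tau_l=1.$$
Define $a_0=a$ and $a_{j+1}=-\sum_l\mathsf E_l(\tau_la_j)$. Since $nr^2=n^{2\delta}$, we have $a_j\in\mathcal C(n^{-2\delta j})$.

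With $b_l=\tau_l\sum_{j<J}a_j$, the sum telescopes:
$$\sum_l\mathsf M_{f_l}[b_l]_\xi=[a-a_J]_\xi.$$
Take $J\ge A/(2\delta)$. ∎

Lemma 5 suffices for Theorem 1. In the leaky case the equations are only analytic, and we use the following substitute.

**Lemma 6.** *In the leaky case, let $a\in\mathcal C(1)$ be supported in $\mathcal N$. Suppose that either $|\xi|>R$, or $|\xi|\le R$ and $|p(w(\mu)e^{i\xi})|\ge2r$ on the support of $a$. For every $A$ and all large $n$, there is a function $h$ on histograms with*
$$\|h-[a]_\xi\|_\infty=O(n^{-A}),\qquad\sup_{x\in\mathcal X}|\mathbb E_{w(x)}h(T)|\le e^{-n^{\beta+\delta}}.$$

*Proof. Step 1: smoothing.* Let $W\in\mathbb Z^k$ have independent centered $\mathrm{Binomial}(2n,\frac12)$ coordinates. Put
$$\mathsf Gb(\mu)=\mathbb E\,b(\mu+W/n),\qquad\tilde b=b-(I-\mathsf G)^Jb.$$
The operator $I-\mathsf G$ maps $\mathcal C(\theta)$ to $\mathcal C(\theta n^{-\delta})$. Let $b\in\mathcal C(1/r)$ be supported in $\Delta$. A large fixed $J$ then gives $\|\tilde b-b\|_\infty=O(n^{-A})$.

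Moreover, $\tilde b$ is a fixed linear combination of $\mathsf Gb,\dots,\mathsf G^Jb$. So the Fourier transform of $t\mapsto\tilde b(t/n)$ on $\mathbb Z^k$ is bounded at $\omega'$ by $n^{k+1}e^{-cn|\omega'|^2}$. Use Fourier inversion, (2), and the inequality $|\omega'|^2+|\omega+\omega'|^2\ge|\omega|^2/2$. Uniformly for $\mu$ in compact subsets of $\Delta$, we get
$$\big|\mathbb E_w[\tilde b(T/n)e^{i\omega\cdot T}]\big|\le n^{k+1}e^{-cn|\omega|^2}.\tag{9}$$
If $|\xi|>R$, take $h=[\tilde a]_\xi$. This works because $nR^2=n^{\beta+2\delta}$.

*Step 2: localization.* Now let $|\xi|\le R$. Split $a$ by a smooth partition of unity into $O(r^{-k})$ functions in $\mathcal C(1)$. Each is supported in a ball of radius $r$ about some $\mu_*\in\mathcal N$. Since $A$ is arbitrary, it suffices to treat one piece and bound its mean by $n^{O(1)}3^{-N}$, where $N=\lceil n^{\beta+\delta}\rceil$.

Let $p^{(j)}$ be the Taylor polynomial of $p$ of degree $j$ at $w_*=w(\mu_*)$. By Cauchy's estimates there is a constant $C_2$, independent of $\mu_*$, such that the series converges to $p$ for $|w-w_*|<1/C_2$, and
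$$|p^{(j)}(w)-p^{(j-1)}(w)|\le(C_2|w-w_*|)^j\qquad(w\in\mathbb C^k,\ j\ge1).\tag{10}$$

Fix $K$ with $n^{2k+2}R^K\le n^{-A}$. On the support of $a$ we have $|w(\mu)e^{i\xi}-w_*|=O(R)$. So Lemma 5 applies to $p^{(K)}$ and gives functions $b_l$ supported within $2r$ of $\mu_*$.

Fix $c_1>0$ so that the closed $3c_1$-neighborhood of $\mathcal N$ lies in $\Delta$. Define
$$g_l(t)=[\tilde b_l]_\xi(t)\,\mathbf 1\{|t/n-\mu_*|\le c_1\},\qquad h=\sum_l\mathsf M_{p_l^{(N)}}g_l .$$
This is well defined because $N=o(n)$. By Hoeffding's inequality, the truncation changes $[\tilde b_l]_\xi$ by at most $e^{-cn}$.

For $\mu$ within $2c_1$ of $\mathcal N$ and $\omega\in\mathbb T^k$, put $s=|\mu-\mu_*|+|\omega|$. Then
$$\big|\mathbb E_{w(\mu)}[g_l(T)e^{i\omega\cdot T}]\big|\le Cn^{k+1}\begin{cases}1,&s\le10R,\\ e^{-cns^2},&s>10R.\end{cases}\tag{11}$$
The first bound is immediate. For the second there are two cases.

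- If $|\omega|\ge s/2$, then $|\omega-\xi|\ge s/4$, and (9) applies.
- Otherwise the support of $b_l$ is at distance at least $s/4$ from $\mu$. We then apply Hoeffding's inequality to $T$ plus at most $J$ copies of $W$.

The truncation error is absorbed because $s$ is bounded.

*Step 3: the mean.* Let $w=w(x)$, so that $p(w)=0$. If $C_2|w-w_*|\le\frac13$, then (10) gives $|p^{(N)}(w)|\le3^{-N}$. Otherwise $|p^{(N)}(w)|\le C^N$, while (11) gives $|\mathbb E_wg_l|\le e^{-cn}$. In both cases, (8) gives $|\mathbb E_wh|\le n^{O(1)}3^{-N}$.

*Step 4: the approximation.* By Lemma 5 and Step 1, $\sum_l\mathsf M_{p_l^{(K)}}g_l$ is within $O(n^{-A})$ of $[a]_\xi$. It remains to bound the difference
$$h'=\sum_l\mathsf M_{p_l^{(N)}-p_l^{(K)}}g_l.$$
It vanishes unless $|t/n-\mu_*|\le2c_1$. For such a $t$, take $w=w(t/n)$. The method of types gives $P_w(t)\ge(n+1)^{-k}$.

Recover $h'(t)P_w(t)$ from (8) by Fourier inversion. We have $|we^{i\omega}-w_*|\le Cs$. For $j\le N=o(nR^2)$, the function $s^je^{-cns^2}$ is decreasing on $s\ge10R$. Hence (10) and (11) give
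$$|h'(t)|\le Cn^{2k+1}\sum_{j=K+1}^N(CR)^j=O(n^{-A}).\qquad∎$$

### B. The frequencies to avoid

Let $C_3$ bound the $\mu$-derivative of $p(w(\mu)e^{i\xi})$ for $\mu\in\mathcal N$ and small $\xi$. Define
$$\Sigma(x)=\{\xi\in\mathbb T^k:\ |\xi|\le R,\ |p(w(x)e^{i\xi})|\le(3C_3+2)r\}.$$

**Lemma 7.** *For generic $x$, $\operatorname{vol}\Sigma(x)=O(n^{\lambda_+-k/2+k\delta}\log n)$, with a constant depending on $x$.*

*Proof.* Write $\xi=v+u+y\in E_0\oplus E_1\oplus E^\perp$. The map $\zeta\mapsto p(w(x)e^\zeta)$ vanishes on the complexified graph of $F$. Its derivative at $0$ is injective on $E^\perp$. For small $\xi$ this gives
$$|p(w(x)e^{i\xi})|\ge c\,|iy-F(iv+iu)|.$$
Thus, for $\xi\in\Sigma(x)$, the vector $y$ lies in a ball of radius $O(r)$ determined by $(v,u)$, and
$$|\operatorname{Re}F(iv+iu)|\le Cr.\tag{12}$$

Suppose that $r\le R^2$, and fix $v$. By Lemma 3, as $(v,\theta)\to0$,
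$$\theta^{-2}\operatorname{Re}F(iv+i\theta u)\longrightarrow-\tfrac12B(u,u)$$
in $C^1$ on bounded sets of $u$. At each zero of the limit in the shell $\frac12\le|u|\le1$, its derivative has rank at least $\rho$, by (5). Compactness and the inverse function theorem then give a bound that is uniform for small $(v,\theta)$: the part of this shell where the left side has norm at most $\tau$ has volume $O(\tau^\rho)$.

After rescaling, the solutions of (12) with $\theta/2\le|u|\le\theta\le R$ have volume at most
$$C\theta^\kappa(r/\theta^2)^\rho\le CR^\kappa(r/R^2)^\rho,$$
because $2\rho\le\kappa$. The ball $|u|\le\sqrt r$ obeys the same bound, and $O(\log n)$ dyadic shells cover the rest.

If $r>R^2$, we use the trivial bound $CR^\kappa$ instead. Integrating over $v$ and $y$ gives
$$\operatorname{vol}\Sigma(x)\le Cr^{k-m}R^m\min\{1,r/R^2\}^\rho\log n.$$
Substituting the values of $r$ and $R$ proves the claim. ∎

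### C. The filter

*Proof of the upper bounds in Theorems 1 and 2.* If $\lambda_+\ge k/2$, Lemma 1 and (3) suffice. Otherwise take $\delta$ small enough that
$$q=\lfloor n^{k/2-\lambda_+-(k+1)\delta}\rfloor\to\infty.$$

*Choice of the hash.* Let $\alpha$ be uniform on $\mathbb T^k$. Each $j\alpha$ with $j\ne0$ is then also uniform. Call $x$ *clear* if $j\alpha\notin\Sigma(x)$ for all $0<|j|<q$. By Lemma 7 and a union bound, each generic $x$ is clear with probability tending to one. By Fubini's theorem and dominated convergence, we can fix $\alpha=\alpha_n$ so that $\Pr(X\text{ is clear})\to1$.

*The gate.* Let $G$ be the set of $\mu$ within $c_0$ of $\mu(\mathcal X)$ such that
$$|p(w(\mu)e^{ij\alpha})|\ge(C_3+2)r\quad\text{whenever }0<|j|<q\text{ and }|j\alpha|\le R.$$
Let $\chi$ be the convolution of $\mathbf 1_G$ with a smooth probability bump of radius $r$. Then $0\le\chi\le1$, $\chi\in\mathcal C(1)$, and $\chi$ is supported in $\mathcal N$. On its support, the displayed quantities are at least $2r$.

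If $x$ is clear, then $\chi=1$ within distance $r$ of $\mu(x)$. By (1),
$$\Pr(\chi(T/n)=1)\to1.\tag{13}$$

*A preliminary filter.* Consider the Fejér kernel
$$\mathcal F(y)=\frac1q\sum_{|j|<q}\Big(1-\frac{|j|}q\Big)e^{ijy}=\frac{\sin^2(qy/2)}{q^2\sin^2(y/2)}.$$
For every $y$, the numbers $\mathcal F(2\pi z/q-y)$, $z\in\mathbb Z_q$, form a probability vector. Its $j$th largest entry is $O(j^{-2})$, so its entropy is bounded by an absolute constant.

Let $W'\in\mathbb Z^k$ have independent centered $\mathrm{Binomial}(2\lceil\log^4n\rceil,\frac12)$ coordinates. On input $t$, with probability $\chi(t/n)$, draw $z$ from $\mathcal F(2\pi z/q-\alpha\cdot(t+W'))$. Otherwise draw $z$ uniformly. The transition probabilities are
$$\phi^0_z=\frac1q+\frac1q\sum_{0<|j|<q}e^{2\pi ijz/q}\,\nu_j\,[\chi]_{j\alpha},\qquad\nu_j=\Big(1-\frac{|j|}q\Big)\mathbb Ee^{-ij\alpha\cdot W'}.$$
When $\chi(t/n)=1$, the output entropy is at most $H(W')+O(1)=O(\log\log n)$.

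*Correction.* For each $j$ we choose a function $h_j$ with
$$\|h_j-\nu_j[\chi]_{j\alpha}\|_\infty\le n^{-k-1},\qquad\sup_x|\mathbb E_{w(x)}h_j(T)|\le\epsilon',$$
where $\epsilon'=0$ in the exact case and $\epsilon'=e^{-n^{\beta+\delta}}$ in the leaky case. Such a function exists in each of the following cases.

- In the leaky case, it is given by Lemma 6.
- In the exact case with $|j\alpha|\le R$, it is given by Lemma 5 with $f=p$, together with (8).
- In the exact case with $|j\alpha|>R$, we have $|\nu_j|\le e^{-c\log^2n}$, so $h_j=0$ works.

The final filter is
$$\phi_z=\frac1q+\frac{1-1/n}{q}\operatorname{Re}\sum_{0<|j|<q}e^{2\pi ijz/q}\,h_j .$$
These functions sum to one. Each differs from $(1-\frac1n)\phi_z^0+\frac1{nq}$ by at most $2n^{-k-1}\le\frac1{nq}$. Hence
$$\phi_z\ge(1-1/n)\,\phi_z^0\ge0,\tag{14}$$
and $\phi$ is a valid filter.

*Privacy and utility.* For all $x$ and $z$,
$$|q\Pr(Z=z|X=x)-1|\le2q\epsilon'.$$
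It follows that
$$I(X;Z)\le\log q-H(Z|X)\le2q\epsilon'\le\epsilon.$$
In the exact case, $Z$ is exactly uniform for every $x$.

By (14), $\phi$ is a mixture that gives weight $1-1/n$ to $\phi^0$. With (13), this yields $H(Z|T)=o(\log n)$. Therefore, by (3),
$$H(T|X,Z)=H(T|X)-H(Z|X)+H(Z|T)\le\big(\lambda_++(k+1)\delta+o(1)\big)\log n.$$
Apply Lemma 1 and let $\delta\to0$. ∎

## V. Comparison with the Non-Private Information

By [1, Theorem 3], $D_X(Y^n)$ is the conditional entropy of $Y^n$ given its minimal sufficient statistic. We take this as the definition for continuous $X$.

Let $\Gamma$ be the lattice of $\gamma\in\mathbb Z^k$ for which $\gamma\cdot\eta(x)$ is constant in $x$, and put $d_*=k-\operatorname{rank}\Gamma$. The quotient $\mathbb Z^k/\Gamma$ is torsion-free. So $\Gamma$ is the kernel of a surjective linear map $\mathsf A:\mathbb Z^k\to\mathbb Z^{d_*}$.

**Theorem 3.** *We have $\bar d\le d_*$, and the following dichotomy holds.*

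1. *If $\bar d=d_*$, then $g_0(X;Y^n)=D_X(Y^n)$ for every $n$.*
2. *If $\bar d<d_*$, then $g_0(X;Y^n)-D_X(Y^n)$ is of exact order $\log n$. If in addition $\overline{\mathcal M}$ is nondegenerate, then*
$$g_0(X;Y^n)-D_X(Y^n)\sim\Big(\frac{d_*-\bar d}2+\frac{\bar\kappa}4\Big)\log n.$$

*Proof.* Two histograms have proportional likelihoods exactly when their difference lies in $\Gamma$. Hence $\mathsf AT$ is minimal sufficient, and
$$H(Y^n|X)-D_X(Y^n)=H(\mathsf AT|X)=\frac{d_*}2\log n+O(1).\tag{15}$$
The last equality is proved as (3) was, since $\mathsf A^{\top}$ embeds $\mathbb T^{d_*}$ in $\mathbb T^k$. Part 2 now follows from Theorem 1.

Fix $x_0\in\mathcal X$. The set $w(\mathcal X)$ lies in the torus coset $\{w(x_0)e^{\mathsf A^\top\zeta}:\zeta\in\mathbb C^{d_*}\}$, which is irreducible of dimension $d_*$. So $\bar d\le d_*$.

Suppose that equality holds. Then $\mathcal V$ contains the coset, and every perfectly private filter satisfies
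$$\mathbb E_{w(x_0)}\big[(\phi_z(T)-\pi_z)e^{\zeta\cdot\mathsf AT}\big]=0\quad\text{for all }\zeta.$$
By linear independence of exponentials and sufficiency, $Z$ is independent of $\mathsf AT$. This is Basu's argument [9]. It gives $I(Y^n;Z)\le H(Y^n|\mathsf AT)=D_X(Y^n)$.

The reverse inequality is the bound of [5]. By functional representation there is a $Z$, independent of $\mathsf AT$ and generated from $Y^n$, such that $(Z,\mathsf AT)$ determines $Y^n$. This $Z$ is perfectly private and has utility $H(Y^n|\mathsf AT)$. ∎

## VI. Conclusion

Under repeated observations of a continuous secret, the price of privacy passes through three regimes. Down to leakage $e^{-\sqrt n}$, it depends only on the dimension of the secret. Below that level, curvature slows or stops its growth. At zero leakage, the filter must hide the whole Zariski closure of the model.

Two cases remain open. Our bounds do not meet for degenerate manifolds when $\beta>\frac12$ or $\epsilon=0$. Such manifolds require curvature rank at least $3$ and an alphabet of at least five letters. For channels with $\bar d>d$, we also do not know the leakage scale at which the price moves from the value in Theorem 2 to the value in Theorem 1.
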